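# The exact error of finite approximations to continuous-time Markov games with average payoff under a single drift condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study irreducible two-person zero-sum continuous-time Markov games with denumerable state space and finite action sets, under the long-run expected average payoff. The transition and payoff rates are dominated by a Lyapunov function that satisfies a geometric drift inequality, and no higher moment condition is imposed. We prove that these games have a value. For fixed Lyapunov data, we show that the infimum of the worst-case errors of all approximation schemes taking $k$ nested limits of finite computations is exactly $\Lambda/(2k+1)$, with $\Lambda$ an explicit constant. When $\Lambda>0$, therefore, neither truncation nor any other scheme with finitely many limits recovers the value of all these games. The lower bound holds already for perfect information games with at most two actions.

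*Keywords:* Continuous-time zero-sum Markov games; Average payoff; Approximation of game models; Nested limits; Lower bounds

## 1. Introduction

This paper deals with the limits of finite approximation for a zero-sum continuous-time Markov game $\mathcal G$ with denumerable state space and long-run average payoff. Lorenzo, Hernández-Noriega, and Prieto-Rumeau [12] approximate such a game by finite games and prove that their values converge to the value of $\mathcal G$, with explicit rates. Related results are [16] for control models, [17] for discounted games, and [19] in discrete time.

The usual drift hypotheses come in two layers. The first one, Assumption 2.2 in [12], asks for a Lyapunov function $w$ that bounds the jump rates and satisfies
$$Qw\le -c_1w+d_1\mathbf I_D,\qquad |r|\le Mw,$$
where $Q$ is the generator, $r$ is the payoff rate, and $D$ is a finite set. This suffices to define the game and to bound its payoff. The second layer is a drift inequality of higher order, for $w^2$ or a similar function, which justifies Dynkin's formula; see [5], [15, Chapter 10], or [8, Condition 3.1]. Since it enters as a technical device, one may ask whether the results of [12] extend to the first layer alone, perhaps with a slower rate or a better approximation method.

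We answer this question for irreducible games with finite action sets. The value still exists (Theorem 2.7), but in general it cannot be approximated. Allow a scheme to apply arbitrary functions to finitely many rows of the data and then to take $k$ successive limits. A convergent sequence of truncations is the case $k=1$. For any Lyapunov data satisfied by at least one game, we prove in Theorem 3.2 that
$$\inf_{\text{schemes with $k$ limits}}\ \sup_{\mathcal G}\ |\text{error}|=\frac{M\,(d_1/c_1-w(0))}{2k+1}.$$
Thus, when the numerator is positive, an error $\varepsilon$ requires a number of nested limits of order $1/\varepsilon$. The upper bound comes from alternating two obstacle problems. The lower bound comes from games that encode the Borel hierarchy. We do not know of an earlier result of this kind for Markov games.

Several ideas are borrowed. Counting nested limits is the point of view of the solvability complexity index [9, 1]. Transforming the rates by a Lyapunov function is used for discounted control models in [2, 7]; here it leads to a recursive game in the sense of Everett [3]. Our alternating procedure resembles the alternating fixpoint of logic programming [20]. We build stationary strategies by patching finite pieces, as Ornstein [14] does for one player. Uniformly $\varepsilon$-optimal stationary strategies need not exist in general denumerable games [13, 11], and our patching relies on $w(i)\to\infty$.

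Throughout, $\mathbf I_D$ is the indicator of $D$, the symbols $\vee$ and $\wedge$ denote maximum and minimum, $u^+=u\vee0$, and $\|\cdot\|$ is the supremum norm. The value of a matrix game is written $\operatorname{val}$. We put $S_n=\{0,\dots,n-1\}$, with $S_0=\emptyset$, and $e_k=1/(2k+1)$.

Section 2 introduces the model and the alternating procedure, and proves that the value exists. Section 3 defines approximation schemes, states the main theorem, and proves its upper bound. Section 4 constructs the games that give the lower bound.

## 2. Definitions, assumptions, and preliminaries

### 2.1. The game model

A game model $\mathcal G$ has the following elements.

- The state space is $S=\{0,1,2,\dots\}$.
- The action sets at $i\in S$ are finite nonempty sets $A(i)$ for player 1, who maximizes, and $B(i)$ for player 2. The set of triples $(i,a,b)$ with $a\in A(i)$ and $b\in B(i)$ is denoted by $\mathbb K$.
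- The transition rates $q_{ij}(a,b)$ are nonnegative for $j\ne i$, and $\sum_jq_{ij}(a,b)=0$. We write $Qu(i,a,b)=\sum_jq_{ij}(a,b)u(j)$ and $q(i)=\max_{a,b}\{-q_{ii}(a,b)\}$.
- The payoff rate is $r:\mathbb K\to\mathbb R$.

A randomized Markov strategy assigns a mixed action to each state and time, measurably in time. It is stationary if it does not depend on time. The data are extended bilinearly to mixed actions.

Fix a nondecreasing $w:S\to[1,\infty)$ with $w(i)\to\infty$, a finite set $D\subset S$, and constants $c_1>0$, $d_1\ge0$, and $M>0$.

**Assumption 2.1.** For all $(i,a,b)\in\mathbb K$:

(i) $Qw(i,a,b)\le-c_1w(i)+d_1\mathbf I_D(i)$;

(ii) $q(i)\le w(i)$;

(iii) $|r(i,a,b)|\le Mw(i)$.

In addition,

(iv) every pair of stationary strategies gives an irreducible chain.

Let $\mathfrak C$ be the class of games satisfying Assumption 2.1. We suppose that $\mathfrak C$ is nonempty. Since $Qw(0,a,b)\ge0$, it follows that $0\in D$ and
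$$\Lambda:=M\,(d_1/c_1-w(0))\ge0 .$$

An initial state $i$ and Markov strategies $\pi^1,\pi^2$ define a nonexplosive process $x(t)$, with expectation $E$, and
$$E[w(x(t))]\le e^{-c_1t}w(i)+(d_1/c_1)(1-e^{-c_1t});\tag{2.1}$$
see [12, Theorem 2.3 and (2.1)] and [6, Lemma 6.3]. Let $r_t$ be the payoff rate at $x(t)$ under the mixed actions used at time $t$, and define $(Qu)_t$ likewise. The average and the discounted payoffs are
$$J(i,\pi^1,\pi^2)=\limsup_{t\to\infty}\frac1t\,E\int_0^tr_s\,ds,\qquad V_\alpha(i,\pi^1,\pi^2)=E\int_0^\infty e^{-\alpha t}r_t\,dt .$$
A game has a value if $\sup_{\pi^1}\inf_{\pi^2}=\inf_{\pi^2}\sup_{\pi^1}$ over Markov strategies.

We use Dynkin's formula only up to the exit time $\tau(n)$ from $S_n$. If $u/w$ is bounded, $\alpha>0$, and $\sigma\le\tau(n)$ is a stopping time, then
$$E[e^{-\alpha\sigma}u(x(\sigma))]=u(i)+E\int_0^\sigma e^{-\alpha t}\big[(Qu)_t-\alpha u(x(t))\big]dt,\tag{2.2}$$
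where the term inside the first expectation is zero if $\sigma=\infty$. The formula also holds for $\alpha=0$ and bounded $\sigma$. It needs no further hypothesis, because $\sum_j|q_{ij}(a,b)|w(j)$ is bounded for $i\in S_n$.

### 2.2. An alternating procedure

Fix $\mathcal G\in\mathfrak C$ and $\alpha>0$. Let $W=(M/c_1)w+\kappa$, where the constant $\kappa\ge0$ is such that
$$|r|<\alpha W-QW\quad\text{on }\mathbb K .\tag{2.3}$$
The choice $\kappa=Md_1/(\alpha c_1)$ always works. Define
$$\rho(i,a,b)=\frac{r(i,a,b)}{(\alpha+w(i))W(i)},\qquad p_{ij}(a,b)=\frac{\big(q_{ij}(a,b)+w(i)\mathbf I_{\{i\}}(j)\big)W(j)}{(\alpha+w(i))W(i)}\ge0 ,$$
and $Pu(i,a,b)=\sum_jp_{ij}(a,b)u(j)$. Then $|\rho|<1-P1$ and $P(1/W)\le1/W$. Moreover, for bounded $u$,
$$\rho+Pu-u=\frac{r+Q(Wu)-\alpha Wu}{(\alpha+w)W}.\tag{2.4}$$

For a stationary strategy $\phi$ of player 1, let
$$Tu(i)=\operatorname{val}_{a,b}\,(\rho+Pu)(i,a,b),\qquad T_\phi u(i)=\min_b\,(\rho+Pu)(i,\phi(i),b).$$
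Put $\mathcal U=[-1,1]^S$ and $\beta_i=\max_{a,b}P1(i,a,b)<1$. The following properties are checked on the matrix entries. They hold at each state, both for $T$ and for $T_\phi$.

- **(P1)** $T$ is monotone, is continuous under bounded pointwise convergence, and maps $\mathcal U$ into itself. Also, $Tu(i)-Tu'(i)\le\beta_i\|(u-u')^+\|$.
- **(P2)** For $0\le\theta\le1$, we have $T(\theta u+1-\theta)\le\theta Tu+1-\theta$ and $T(\theta u-1+\theta)\ge\theta Tu-1+\theta$.
- **(P3)** $T(u-C/W)\ge Tu-C/W$ for $C\ge0$.

A function $z\in\mathcal U$ is a *supersolution* if $z\ge Tz$, and a *subsolution* if $z\le Tz$.

**Definition 2.2.** For $u\in\mathcal U$, let $\Phi u$ be the least supersolution above $u\wedge0$, and let $\Psi u$ be the greatest subsolution below $u\vee0$. Their alternating compositions are given by
$$\Phi_0=\Psi_0=\mathrm{id},\qquad\Phi_{k+1}=\Phi\Psi_k,\qquad\Psi_{k+1}=\Psi\Phi_k .$$

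By (P1), $\Phi u$ exists and is the increasing limit of the iteration $z\mapsto(u\wedge0)\vee Tz$ started at $u\wedge0$. Similarly, $\Psi u$ is the decreasing limit of $z\mapsto(u\vee0)\wedge Tz$ started at $u\vee0$. Both operators are monotone.

**Lemma 2.3.** *There exists $v\in\mathcal U$ with $v=Tv=\Phi v=\Psi v$.*

**Proof.** By the Knaster–Tarski theorem, the monotone map $\Phi\Psi$ has a fixed point $v$ in the complete lattice $\mathcal U$. Put $v'=\Psi v$, so that $v=\Phi v'$. The inequalities $v'\le v\vee0$ and $v\ge v'\wedge0$ together imply $v'\le v$.

Since $v'$ is a subsolution and $v$ is a supersolution, $T^nv'$ increases to some $z=Tz$ with $v'\le z\le v$. By Definition 2.2, $z\le\Psi v=v'$ and $z\ge\Phi v'=v$. Hence $v=v'=z$. $\square$

**Proposition 2.4.** *For $k\ge1$, let $\lambda_k=1-(-1)^ke_k$ and $\hat v_k=\frac12\lambda_k(\Phi_k0+\Psi_k0)$. Then $\|\hat v_k-v\|\le e_k$.*

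**Proof.** Let $\theta_k=k/(k+1)$, so that $\theta_{k+1}=1/(2-\theta_k)$. We claim that, for $y,z\in\mathcal U$ and $k\ge0$,
$$1+y\ge\theta_k(1+z)\quad\Longrightarrow\quad1-\Phi z\ge\theta_{k+1}(1-\Phi y).\tag{2.5}$$
The hypothesis gives $1+(y\wedge0)\ge\theta_k(1+(z\wedge0))$. Therefore
$$1-(y\wedge0)\le2-\theta_k-\theta_k(z\wedge0)\le(2-\theta_k)\big(1-(z\wedge0)\big).$$
The function $f=1-\theta_{k+1}(1-\Phi y)$ is a supersolution by (P2), and the last display shows that $f\ge z\wedge0$. Thus $f\ge\Phi z$, which proves (2.5). Symmetrically, $1-y\ge\theta_k(1-z)$ implies $1+\Psi z\ge\theta_{k+1}(1+\Psi y)$.

Starting from $\theta_0=0$, induction now gives, for all $y,z\in\mathcal U$,
$$1+\Psi_ky\ge\theta_k(1+\Psi_kz),\qquad1-\Phi_ky\ge\theta_k(1-\Phi_kz).\tag{2.6}$$
Next, $\Psi0\le\Psi v=v=\Phi v\le\Phi0$. By monotonicity, $\Psi_k0\le v\le\Phi_k0$ for odd $k$, and these inequalities are reversed for even $k$.

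Apply (2.6) with $\{y,z\}=\{0,v\}$. For odd $k$ we obtain
$$\theta_k(1+v)\le1+\Psi_k0\le1+v,\qquad\theta_k(1-v)\le1-\Phi_k0\le1-v .$$
For even $k$ the same holds with the factors $(\theta_k,1)$ replaced by $(1,1/\theta_k)$. In both cases, multiplication by $\lambda_k$ turns the two factors into $1-e_k$ and $1+e_k$. Hence
$$|\lambda_k(1+\Psi_k0)-(1+v)|\le e_k(1+v),\qquad|\lambda_k(1-\Phi_k0)-(1-v)|\le e_k(1-v).$$
Taking the difference of the two expressions inside the absolute values gives $|2\hat v_k-2v|\le2e_k$. $\square$

### 2.3. Existence of the value

We first identify $v$.

**Proposition 2.5.** *The $\alpha$-discounted game has the value $h_\alpha=Wv$, and $\alpha h_\alpha=\operatorname{val}[r+Qh_\alpha]$. For each $\varepsilon>0$ there are stationary strategies $\phi,\psi$ such that*
$$V_\alpha(i,\phi,\pi^2)\ge h_\alpha(i)-\varepsilon w(i),\qquad V_\alpha(i,\pi^1,\psi)\le h_\alpha(i)+\varepsilon w(i)$$
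*for all states $i$ and all Markov strategies $\pi^1,\pi^2$.*

**Proof.** The equation follows from $v=Tv$ and (2.4). By symmetry, it suffices to construct $\phi$. Choose $\phi^0$ with $T_{\phi^0}v=v$. Fix $0<\delta<1$ and put $y=(1-\delta)v-\delta$. Then $y\le T_{\phi^0}y$ by (P2).

*Step 1.* For each $N\ge0$, we construct $z_n\in\mathcal U$ and stationary strategies $\phi_n$, for $n>N$, such that:

- $y\le z_n\le T_{\phi_n}z_n$;
- $z_n=y$ outside $S_n$, and $\phi_n=\phi^0$ outside $S_n\setminus S_N$;
- $\lim_nz_n\ge y+2\delta v^+$.

Let $T'$ equal $T_{\phi^0}$ on $S_N$ and $T$ elsewhere. Put $z_N=y$. For $n>N$, let $z_n=T'z_{n-1}$ on $S_n$ and $z_n=y$ elsewhere. By induction, $z_{n-1}\le z_n\le T'z_n$. On $S_n\setminus S_N$, let $\phi_n$ be optimal in the matrix games defining $Tz_n$, and let $\phi_n=\phi^0$ elsewhere. This gives the first two properties.

The sequence $z_n$ increases to some $z=T'z$. By (P2), $f=(z+\delta)/(1+\delta)$ satisfies $f\ge T'f$. Also,
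$$f\ge\frac{1-\delta}{1+\delta}\,v\ge v\wedge0 .$$
Let $\mu=\max_{S_N}(v-f)^+$, with $\mu=0$ if $N=0$. The function $v\wedge(f+\mu)$ is a supersolution: on $S_N$ it equals $v=Tv$, and outside $S_N$ both $v$ and $f+\mu$ dominate their images under $T$. It also lies above $v\wedge0$. Hence $v=\Phi v\le f+\mu$ on all of $S$.

For $i\in S_N$ we now have $v(i)-f(i)\le T'v(i)-T'f(i)\le\beta_i\mu$, which forces $\mu=0$. Thus $z\ge(1+\delta)v-\delta=y+2\delta v$. Together with $z\ge y$, this is the third property.

*Step 2.* We patch these strategies. Put $\eta_m=\delta2^{-m}$ and $n_0=N_1=C_1=0$. Given $N_m$, apply Step 1 with $N=N_m$. By dominated convergence, we can choose $n_m>N_m$ such that $z^m:=z_{n_m}$ and $s_m:=(y+2\delta v^+-z^m)^+$ satisfy
$$\sum_{j\ge N_m}q_{ij}(a,b)W(j)s_m(j)\le\alpha\eta_mW(0)\quad\text{for all }(i,a,b)\in\mathbb K\text{ with }i<N_m.\tag{2.7}$$
Write $\phi^m=\phi_{n_m}$ and $C_{m+1}=2W(n_m)$. Then choose $N_{m+1}\ge n_m$ with $C_{m+1}\le\eta_{m+1}W(N_{m+1})$.

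Define $\phi(i)=\phi^m(i)$ for $N_m\le i<N_{m+1}$, and let
$$u_m=(z^m-C_m/W)\vee(-1).$$
On $S_{n_{m-1}}$ we have $u_m=-1$. On $S_{N_{m+1}}\setminus S_{n_{m-1}}$ we have $\phi=\phi^m$. So (P1) and (P3) give
$$u_m\le T_\phi u_m\quad\text{on }S_{N_{m+1}}.\tag{2.8}$$
Moreover, $u_m\ge z^m-\eta_m$ outside $S_{N_m}$, and $u_m\le y$ outside $S_{N_{m+1}}$.

*Step 3.* Fix $i$ and $\pi^2$, and let player 1 use $\phi$. With $\tau_m=\tau(N_m)$, put
$$\langle u\rangle_m=E\big[e^{-\alpha\tau_m}(Wu)(x(\tau_m))\big],\qquad\mathcal I_m=E\int_0^{\tau_m}e^{-\alpha t}r_t\,dt,\qquad F_m=\mathcal I_m+\langle y\rangle_m .$$
By (2.2) and (2.3), $\langle1\rangle_m\le W(i)$. Nonexplosion and (2.1) give $\mathcal I_m\to V_\alpha(i,\phi,\pi^2)$. In particular, $F_m$ is bounded.

By (2.2), (2.4), and (2.8), we have $\mathcal I_{m+1}+\langle u_m\rangle_{m+1}\ge\mathcal I_m+\langle u_m\rangle_m$. Therefore
$$F_{m+1}\ge F_m+\langle z^m-y\rangle_m-\eta_mW(i).\tag{2.9}$$
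Since $z^m\ge y$ and $F_1=W(i)y(i)$, it follows that $F_m\ge W(i)(y(i)-\delta)$ for all $m$.

When $N_m>i$, formula (2.2) applied to $Ws_m\mathbf I_{S\setminus S_{N_m}}$, together with (2.7), yields $\langle s_m\rangle_m\le\eta_mW(i)$. For these $m$, (2.9) gives
$$F_{m+1}\ge F_m+2\delta\langle v^+\rangle_m-2\eta_mW(i).$$
As $F_m$ is bounded, $\langle v^+\rangle_m\to0$. Finally $y\le v^+$, and so
$$V_\alpha(i,\phi,\pi^2)\ge\lim_m\big(F_m-\langle y\rangle_m\big)\ge W(i)(y(i)-\delta)\ge W(i)(v(i)-3\delta).$$
Since $W/w$ is bounded, a small $\delta$ gives the required strategy. $\square$

To pass to the average payoff, we need a bound that can be read from finitely many rows. A *certificate* for $\mathcal G$ is a finitely supported function $\zeta$ on $S$, with nonnegative rational values, such that
$$Q\zeta(i,a,b)\ge d_1\mathbf I_D(i)\quad\text{for all }(i,a,b)\in\mathbb K\text{ with }i\ne0 .$$
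This inequality is automatic outside $D\cup\operatorname{supp}\zeta$.

**Lemma 2.6.** *Every $\mathcal G\in\mathfrak C$ has a certificate.*

**Proof.** Call a finitely supported nonnegative rational function $\zeta$ *good* if $Q\zeta(i,a,b)>0$ whenever $i\ne0$ and $\zeta(i)>0$. The function $\mathbf I_{\{0\}}$ is good, and so are finite sums of good functions. Let $G$ be the union of the supports of all good functions.

Suppose that, at some $i\notin G$, every action pair gives a positive rate into $G$. Then some good $\zeta$ has $Q\zeta(i,a,b)>0$ for all $a,b$. Consequently $\zeta+\varepsilon\mathbf I_{\{i\}}$ is good for small rational $\varepsilon>0$, a contradiction.

Hence $S\setminus G$ is closed under some pair of pure stationary strategies, and irreducibility gives $G=S$. So there is a good function that is positive on $D$. A large multiple of it is a certificate. $\square$

**Theorem 2.7.** *Every $\mathcal G\in\mathfrak C$ has an average value $g^*(\mathcal G)$, independent of the initial state, and both players have $\varepsilon$-optimal stationary strategies for each $\varepsilon>0$. If $\zeta$ is a certificate, then for all $\alpha>0$,*
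$$|g^*(\mathcal G)-\alpha h_\alpha(0)|\le\alpha K(\zeta),\qquad K(\zeta):=M(1+d_1/c_1)(1+\|\zeta\|)\,d_1/c_1^2 .\tag{2.10}$$

**Proof.** The function $\tilde w=w+\|\zeta\|-\zeta$ is positive and satisfies $Q\tilde w\le-c_1w$ outside state $0$. Let $\sigma$ be the hitting time of $0$. By (2.2) and monotone convergence,
$$c_1E\int_0^\sigma w(x(t))\,dt\le\tilde w(i)\le(1+\|\zeta\|)w(i).$$
For a stationary pair with discounted payoff $V$, the strong Markov property gives
$$V(i)-V(0)=E\int_0^\sigma e^{-\alpha t}(r_t-\alpha V(0))\,dt .$$
By (2.1), $|\alpha V(0)|\le Md_1/c_1$. Hence $|V(i)-V(0)|\le Cw(i)$, where $C=K(\zeta)c_1/d_1$. Using the pairs from Proposition 2.5 and letting $\varepsilon\to0$, we obtain $|h_\alpha(i)-h_\alpha(0)|\le Cw(i)$.

Now take $\phi$ from Proposition 2.5, and any $i$ and $\pi^2$. The function $\bar r(t)=E[r_t]$ is bounded by (2.1). The Markov property at time $t$ gives
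$$\int_0^\infty\alpha e^{-\alpha s}\bar r(t+s)\,ds\ge\alpha h_\alpha(0)-\alpha(C+\varepsilon)E[w(x(t))].$$
Average this inequality over $t\in[0,t_0]$. The average of the left side differs from that of $\bar r$ by at most $2\|\bar r\|/(\alpha t_0)$. Letting $t_0\to\infty$ and using (2.1), we get
$$J(i,\phi,\pi^2)\ge\alpha h_\alpha(0)-\alpha(C+\varepsilon)d_1/c_1 .$$
In the same way, $J(i,\pi^1,\psi)\le\alpha h_\alpha(0)+\alpha(C+\varepsilon)d_1/c_1$ for all $\pi^1$. Thus the lower and upper values at every state are within $\alpha K(\zeta)$ of $\alpha h_\alpha(0)$. Letting $\alpha\to0$ completes the proof. $\square$

## 3. Finite approximations

**Definition 3.1.** A *finite rule* is a real function on $\mathfrak C$ that, for some $N$, depends only on the action sets, payoff rates, and complete rows of transition rates at the states in $S_N$. A *scheme of height* $k\ge1$ is a function
$$\Gamma(\mathcal G)=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_1,\dots,n_k}(\mathcal G),$$
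where each $\Gamma_{n_1,\dots,n_k}$ is a finite rule and all the limits exist in $\mathbb R$ for every $\mathcal G\in\mathfrak C$.

A finite rule may use $w,D,c_1,d_1,M$, and it need not be continuous or computable. The value of a truncated game is an example. This is our main result.

**Theorem 3.2.** *Suppose that the class $\mathfrak C$ of games with finite action sets satisfying Assumption 2.1 is nonempty. For every $k\ge1$,*
$$\inf_{\Gamma\text{ of height }k}\ \sup_{\mathcal G\in\mathfrak C}|\Gamma(\mathcal G)-g^*(\mathcal G)|=\frac{\Lambda}{2k+1}.$$
*The lower bound remains valid if the supremum is restricted to games in which, at each state, at most one player has a choice, and that choice is between two actions.*

For instance, take $w(i)=i+1$, $D=\{0\}$, $c_1=M=1$, and $d_1=2$. Then $\Lambda=1$, and the optimal errors with one, two, three, … limits are $1/3,1/5,1/7,\dots$

We prove the upper bound here and the lower bound in Section 4.

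**Proof of the upper bound.** Fix $\varepsilon>0$. Suppose first that a certificate $\zeta$ is given. Choose $\alpha=\alpha(\zeta)>0$ with
$$\alpha K(\zeta)\le\varepsilon,\qquad\alpha Mw(0)/c_1\le\varepsilon .$$

*The approximation.* Let $\mathcal G'$ be the game with the same transitions as $\mathcal G$ and payoff rate $r'=(1-w(0)/w)r$. For $W=(M/c_1)w+\Lambda/\alpha$ we have
$$\alpha W-QW\ge\alpha Mw/c_1+M(w-w(0))>|r'| .$$
So Section 2 applies to $\mathcal G'$ with this $W$. Let $T$, $v$, and $\hat v_k$ refer to $\mathcal G'$, and let $h_\alpha$ be the discounted value of $\mathcal G$.

Since $|r-r'|\le Mw(0)$, the two discounted values satisfy $|h_\alpha-Wv|\le Mw(0)/\alpha$. Choose $L\ge1$ with $Mw(0)/\alpha\le\varepsilon W(L)$. Proposition 2.4 gives
$$|\hat v_k-h_\alpha/W|\le e_k+\varepsilon\quad\text{outside }S_L.\tag{3.1}$$

Let $\bar T$ be defined as $T$, with the same $p_{ij}$ but with $r$ in place of $r'$. By Proposition 2.5 and (2.4), $h_\alpha/W$ is a bounded fixed point of $\bar T$. For bounded $u$, let $\mathcal Ru$ be the solution of
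$$z=\bar Tz\ \text{ on }S_L,\qquad z=u\ \text{ outside }S_L .$$
It exists and is unique because $\max_{i<L}\beta_i<1$. If $\mu=\max_{S_L}|\mathcal Ru-\mathcal Ru'|$, then for some $(i,a,b)$ with $i<L$,
$$\mu\le\mu\sum_{j<L}p_{ij}(a,b)+\sum_{j\ge L}p_{ij}(a,b)\,|u(j)-u'(j)| .$$
Hence $\mu\le\sup_{j\ge L}|u(j)-u'(j)|$, and $\mathcal R$ is continuous under bounded pointwise convergence.

Define $\Gamma(\mathcal G)=\alpha W(0)\,(\mathcal R\hat v_k)(0)$. We have $\mathcal R(h_\alpha/W)=h_\alpha/W$ and $\alpha W(0)\le\Lambda+\varepsilon$. So (3.1) and (2.10) yield
$$|\Gamma(\mathcal G)-g^*(\mathcal G)|\le(\Lambda+\varepsilon)(e_k+\varepsilon)+\varepsilon.\tag{3.2}$$

*The number of limits.* Let $T^{[n]}u$ equal $Tu$ on $S_n$ and $0$ elsewhere. If $u_n\to u$ pointwise in $\mathcal U$, then $T^{[n]}u_n\to Tu$ pointwise.

Each of $\Phi_k0$ and $\Psi_k0$ is obtained by applying $k$ operators in succession. Replace the $l$-th operator applied by $n_l$ steps of the iteration described after Definition 2.2, using $T^{[n_1]}$ throughout in place of $T$. Use the resulting functions in the formula for $\Gamma$. They vanish outside $S_{n_1}$, so the output depends on finitely many rows.

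Consider the first operator. The result of $n$ steps of $z\mapsto0\vee T^{[n]}z$, started at $0$, lies below $\Phi0$. For each $j\le n$ it lies above the $j$-th step, which converges as $n\to\infty$ to the $j$-th step of the exact iteration. Hence it converges to $\Phi0$. The argument for $\Psi0$ is symmetric.

The limit $n_1\to\infty$ thus makes the first operator exact and replaces $T^{[n_1]}$ by $T$ in the others. A fixed number of steps of each iteration is continuous in its argument, and so is $\mathcal R$. Therefore the successive limits in $n_2,\dots,n_k$ give $\Gamma(\mathcal G)$.

Finally, the certificate costs no extra limit. Enumerate all finitely supported nonnegative rational functions. Let $\Gamma_{n_1,\dots,n_k}$ use the first certificate among the first $n_1$ of them, and return $0$ if there is none. This is a finite rule. By Lemma 2.6, for each $\mathcal G$ the selected certificate is the same for all large $n_1$.

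We have obtained a scheme of height $k$ satisfying (3.2) on $\mathfrak C$, and $\varepsilon$ is arbitrary. $\square$

## 4. The lower bound

### 4.1. Games on trees

Let $X=\{0,1\}^{\mathbb N}$ with the product topology. The class $\Sigma^0_1$ consists of the open subsets of $X$. The class $\Pi^0_m$ consists of the complements of $\Sigma^0_m$ sets, and $\Sigma^0_{m+1}$ consists of the countable unions of $\Pi^0_m$ sets. We use two classical facts [10, Sections 22 and 24].

- **(B1)** If $f$ is obtained from continuous real functions on $X$ by $k$ successive pointwise limits, then the preimage under $f$ of each closed set is in $\Pi^0_{k+1}$.
- **(B2)** Let $m\ge2$. Any two disjoint $\Pi^0_m$ sets can be separated by a set in $\Sigma^0_m\cap\Pi^0_m$. There are two disjoint $\Sigma^0_m$ sets that cannot be so separated. In particular, $\Sigma^0_m\not\subseteq\Pi^0_m$.

A *tree game* is played on a countable rooted tree, in behavior strategies. Each inner node has two children and belongs to player 1, to player 2, or to chance. An infinite play pays $0$. A leaf $l$ pays $\ell_l(\xi)\in\{-1,0,1\}$, a continuous function of a parameter $\xi\in X$ known to both players. Only the leaf payoffs depend on $\xi$.

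We use three constructions.

- The *dual* of a game exchanges the players and changes the sign of the payoffs. It turns a value $u$ into $-u$.
- The *$p$-lottery* pays $1$ with probability $p$ and otherwise plays the given game. It turns a value $u$ into $p+(1-p)u$.
- A *ladder* is an infinite path whose $n$-th node lets a specified player either enter a given game or move on. If all these nodes belong to player 1 and the given games have values $u_n$, the ladder has value $0\vee\sup_nu_n$.

As in the usual game interpretation of quantifiers, a ladder expresses a union. It does so only when the values are on the correct side of $0$. Lotteries restore this property, at the cost of shrinking the values.

**Lemma 4.1.** *For $m\ge1$ and $Y\in\Sigma^0_m$, there is a tree game with value $\mathbf I_Y(\xi)/m$.*

**Proof.** If $m=1$, write $Y=\bigcup_nY_n$ with $Y_n$ clopen. Take the ladder of player 1 over the leaves paying $\mathbf I_{Y_n}$.

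For the induction step, write $Y\in\Sigma^0_{m+1}$ as $\bigcup_n(X\setminus Y_n)$ with $Y_n\in\Sigma^0_m$. The $1/(m+1)$-lottery over the dual of the game for $Y_n$ has value
$$\frac1{m+1}-\frac m{m+1}\cdot\frac{\mathbf I_{Y_n}}m=\frac{\mathbf I_{X\setminus Y_n}}{m+1}.$$
Take the ladder of player 1 over these games. $\square$

**Lemma 4.2.** *For $k\ge1$ and disjoint $Y,Z\in\Sigma^0_{k+1}$, there is a tree game with value $e_k(\mathbf I_Y-\mathbf I_Z)$.*

**Proof.** Write $Y=\bigcup_n(X\setminus Y_n)$ and $Z=\bigcup_n(X\setminus Z_n)$, with $Y_n,Z_n\in\Sigma^0_k$. Let $H_n$ be the $e_k$-lottery over the dual of the game of Lemma 4.1 for $Y_n$. Since $(1-e_k)/k=2e_k$, its value is $e_k$ outside $Y_n$ and $-e_k$ on $Y_n$.

Let $H_n'$ be the dual of the analogous game for $Z_n$. Its value is $-e_k$ outside $Z_n$ and $e_k$ on $Z_n$. Form the ladder over $H_1,H_1',H_2,H_2',\dots$, in which player 1 may enter the games $H_n$ and player 2 may enter the games $H_n'$.

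If $\xi\in Y$, then some $H_n$ has value $e_k$. All the $H_n'$ have value $e_k$, because $\xi\notin Z$. Player 1 guarantees $e_k$ by entering that $H_n$, and player 2 concedes at most $e_k$ by always moving on. The case $\xi\in Z$ is symmetric. In the remaining case, each player guarantees $0$ by always moving on. $\square$

### 4.2. Embedding into the game model

**Lemma 4.3.** *Suppose that $\Lambda>0$. Given a tree game with value $u(\xi)$ and $\varepsilon>0$, there are games $\mathcal G_\xi\in\mathfrak C$ such that*
$$|g^*(\mathcal G_\xi)-\Lambda u(\xi)|\le\varepsilon\quad\text{for all }\xi\in X .$$
*They all have the same action sets and transition rates. At each state at most one player has a choice, between two actions. For every finite rule $F$, the map $\xi\mapsto F(\mathcal G_\xi)$ is continuous.*

**Proof.** Put $\bar w=w-w(0)$ and $\gamma=d_1-c_1w(0)=c_1\Lambda/M$. Identify the nodes of the tree with distinct states, so that:

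- the root $i_0$ has $R:=\bar w(i_0)\ge2c_1$;
- $\bar w$ at least doubles from each node to its children.

This is possible, with $R$ arbitrarily large, because $w(i)\to\infty$. Fix a small $\eta>0$. The nonzero off-diagonal rates and the nonzero payoff rates are as follows.

- *Inner node $i$.* The owner of the node, if it is a player, chooses a child. Let $\varpi_{ij}(a,b)$ be the probability that the tree game moves to the child $j$. Set
$$q_{ij}(a,b)=w(i)\,\varpi_{ij}(a,b)\,\frac{\bar w(i)-c_1}{\bar w(j)},\qquad q_{i0}(a,b)=w(i)-\sum_{j\text{ child of }i}q_{ij}(a,b)>0 .$$
- *Leaf $i$.* Set $q_{i0}=c_1w(i)/\bar w(i)$ and $r(i)=Mw(i)\ell_i(\xi)$.
- *Any other state $i\ne0$.* Set $q_{i0}=w(i)$.
- *State $0$.* Set $q_{0i_0}=(1-\eta)\gamma/R$. For $j\notin\{0,i_0\}$, choose $q_{0j}>0$ with $\sum_{j\ne0,i_0}q_{0j}w(j)\le\eta\gamma$.

We check Assumption 2.1. At every node of the tree, $Qw=Q\bar w=-c_1w$. At state $0$, which belongs to $D$, we have $Qw\le\gamma=-c_1w(0)+d_1$. At the other states, $Qw=-w\bar w$. This is the smallest drift compatible with (ii), so it satisfies (i) because $\mathfrak C$ is nonempty.

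Next, $q(0)\le\gamma/R+\eta\gamma\le1$ for large $R$ and small $\eta$. The rest of (ii), and (iii), are clear. Under any actions, state $0$ leads to every state and every state leads to $0$, which gives (iv). A finite rule sees only finitely many leaves, so it is a locally constant function of $\xi$.

Stationary strategies are the same as behavior strategies in the tree. Fix a stationary pair, with expected payoff $U$ in the tree game. Starting from $j\ne0$, let $t(j)$ be the mean time to hit $0$, and let $H(j)$ be the expected payoff accumulated until then. The mean sojourn times at the inner nodes of a branch add up to at most $2/R$, and the mean sojourn time at a leaf is at most $1/c_1$. Hence $t(j)\le1+2/c_1$.

Let $\varpi(j,l)$ be the probability of going from node $j$ to leaf $l$ in the tree game. The probability that the process goes from $j$ to $l$ before hitting $0$ is
$$\varpi(j,l)\,\frac{\bar w(j)}{\bar w(l)}\prod_i\Big(1-\frac{c_1}{\bar w(i)}\Big),$$
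where the product runs over the inner nodes of the path. The product lies in $[1-2c_1/R,1]$. A sojourn at $l$ has expected payoff $M\bar w(l)\ell_l(\xi)/c_1$. Consequently,
$$|H(j)|\le M\bar w(j)/c_1,\qquad|H(i_0)-(MR/c_1)U|\le2M .$$

By the renewal–reward theorem, the average payoff from state $0$ is
$$J=\frac{\sum_{j\ne0}q_{0j}H(j)}{1+\sum_{j\ne0}q_{0j}t(j)} .$$
The numerator is within $2\eta\Lambda+2M\gamma/R$ of $\Lambda U$. The denominator lies between $1$ and $1+(\gamma/R+\eta\gamma)(1+2/c_1)$. For large $R$ and small $\eta$, therefore, $|J-\Lambda U|\le\varepsilon$ for all $\xi$ and all stationary pairs.

By Theorem 2.7, $g^*(\mathcal G_\xi)$ is the sup–inf of $J$ over stationary strategies. The result follows. $\square$

**Proof of the lower bound in Theorem 3.2.** We may assume that $\Lambda>0$. Suppose that a scheme $\Gamma$ of height $k$ has error at most $\Lambda e_k-2\varepsilon$ on the restricted class, for some $\varepsilon>0$.

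By (B2), choose disjoint $Y,Z\in\Sigma^0_{k+1}$ that no set in $\Sigma^0_{k+1}\cap\Pi^0_{k+1}$ separates. Apply Lemmas 4.2 and 4.3, and put $f(\xi)=\Gamma(\mathcal G_\xi)$. Then $f\ge\varepsilon$ on $Y$ and $f\le-\varepsilon$ on $Z$.

The function $f$ is obtained from continuous functions by $k$ limits. By (B1), $\{f\ge\varepsilon\}$ and $\{f\le-\varepsilon\}$ are disjoint $\Pi^0_{k+1}$ sets. By (B2), some set in $\Sigma^0_{k+1}\cap\Pi^0_{k+1}$ separates them. It also separates $Y$ and $Z$, a contradiction. $\square$

Theorem 3.2 concerns schemes whose limits exist, whereas the values of truncated games might oscillate on $\mathfrak C$. The following bound covers that case too.

**Corollary 4.4.** *For every sequence $g_n$ of finite rules, convergent or not,*
$$\sup_{\mathcal G\in\mathfrak C}\ \limsup_{n\to\infty}|g_n(\mathcal G)-g^*(\mathcal G)|\ge\Lambda/4 .$$

**Proof.** Suppose not. Take $Y\in\Sigma^0_2\setminus\Pi^0_2$, and apply Lemma 4.1 with $m=2$ and Lemma 4.3 with $\varepsilon$ small enough. The indicators of the clopen sets $\{\xi:g_n(\mathcal G_\xi)>\Lambda/4\}$ then converge pointwise to $\mathbf I_Y$. By (B1), $Y\in\Pi^0_2$, a contradiction. $\square$

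**Remark 4.5.** The games of Lemma 4.3 satisfy all continuity and compactness requirements trivially. Their mean hitting times of state $0$ are bounded over all initial states and stationary strategies. What they violate is the higher-order drift condition: at inner nodes,
$$Q(\bar w^2)\ge w\bar w(\bar w-2c_1),$$
which is of order $w^3$. So this condition can be removed from the existence theorem for the value, at least for finite action sets. It cannot simply be removed from the approximation theorem, whatever finite approximation method is used.
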